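# Nonconvergent Iterates of the Generalized Reduced Jacobian Method with Smooth Weights on Convex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized reduced Jacobian (GRJ) method of El Maghri and Elboulqe damps each nonbasic variable by a weight $\phi$ of its distance to the bound it is approaching. Its convergence theorem concerns accumulation points only. We show that this theorem cannot be strengthened to convergence of the iterates, even for convex quadratic data. Let $\phi$ be any weight that is $C^1$ on $[0,+\infty[$ and satisfies $\int_0^1 ds/\sqrt{\phi(s)}=+\infty$; this includes every weight of class $C^2$ on $\mathbb R$. For every Armijo constant, we construct a convex quadratic program with eleven nonbasic variables on which GRJ, backtracking from the unit step, fails to converge from an open set of starting points. The example extends to any number of criteria. Conversely, suppose that the integral is finite and that $\phi(s)$ and $s^2/\phi(s)$ are nondecreasing near $0$. Then the iterates converge on every analytic single-criterion problem, provided the bases are uniformly regular. The same holds for several criteria whose gaps to their limits are of the same order.

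**Keywords** Multicriteria optimization. Reduced Jacobian method. Full convergence. Convex quadratic programming. Armijo line search. Łojasiewicz inequality.

## 1 Introduction

A descent method for a multicriteria optimization problem (MOP) is called globally convergent when its accumulation points are Pareto KKT-stationary. Stationary points are seldom isolated, so this leaves open whether the method ever settles on one solution. Convergence of the whole sequence, or *full convergence*, is usually derived from convexity or from analyticity of the data. Convex quadratic programs have both properties, and they are the first class on which full convergence is expected.

El Maghri and Elboulqe extended Wolfe's reduced gradient method [16] to linearly constrained MOPs in [8], and the method of Abadie and Carpentier [1] to nonlinearly constrained MOPs in [10]. The latter extension, GRJ, depends on a weight $\phi$, which its global convergence theorem [10, Theorem 5.1] requires to be continuous, and differentiable at $0$. To obtain full convergence for quasiconvex criteria, the same authors turned to a modified scheme [9].

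Results on neighbouring methods suggest that no modification should be needed for quadratic data. Full convergence on convex quadratic programs holds for projection-type descent methods [13] and for an affine scaling algorithm [14]. Tseng, Bomze and Schachinger [15] obtained iterate convergence results on quadratic programs for first-order scalings by powers of the variables (see also [6]). Descent methods that satisfy an angle condition converge on analytic functions when their iterates are bounded [2]. On the negative side, the closest works are those of Bolte and Pauwels [5] and of Bolte, Combettes and Pauwels [4]. They concern other methods, and their main examples are built by smooth convex interpolation rather than from polynomials.

Here we prove that GRJ can fail to converge on a convex quadratic program (Theorem 2.1). This happens for every weight that is $C^1$ on $[0,+\infty[$ and for which $1/\sqrt\phi$ is not integrable at $0$, for instance $\phi(s)=s^2$. The example satisfies all the hypotheses of [10, Theorem 5.1]. It has only one basis, so no basis selection rule can repair it, and the failure persists when the starting point is perturbed.

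We then prove a converse for analytic data, under monotonicity assumptions on the weight, uniform regularity of the bases and, if there are several criteria, comparability of their gaps (Theorem 5.1). For one criterion, affine constraints and the weights $|s|^p/p$, the answer is complete. The iterates converge on all analytic problems if $p<2$, which includes the powers $p\le1$ listed as examples in [10]. They may fail to converge on a convex quadratic problem if $p\ge2$.

## 2 GRJ algorithm and full convergence

Consider the problem
$$
\text{(MOP)}\qquad \operatorname{Min}\ F(x)\quad\text{subject to}\quad G(x)=0,\quad a\le x\le b,
$$
where $F=(f_1,\dots,f_r):\mathbb R^n\to\mathbb R^r$ and $G:\mathbb R^n\to\mathbb R^m$. Let $S$ be its feasible set and $A(x)=JG(x)$. A *basis* at $x$ is an index set $B$ such that $A_B(x)$ is invertible, and $N$ denotes its complement. The basis is *nondegenerate* if $a_B<x_B<b_B$. The equation $G=0$ defines $x_B=\psi(x_N)$ locally, and the reduced Jacobian is
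$$
U_N(x)=JF_N(x)-JF_B(x)A_B^{-1}(x)A_N(x).
$$

A *weight* is a continuous function $\phi:\mathbb R\to\mathbb R_+$ that vanishes exactly at $0$. For $\lambda$ in the unit simplex $\Lambda\subset\mathbb R^r$, put $g=U_N(x)^T\lambda$ and, for $i\in N$,
$$
\Delta_i=\begin{cases}x_i-a_i&\text{if } g_i>0,\\ b_i-x_i&\text{otherwise,}\end{cases}
\qquad d_i=-\phi(\Delta_i)g_i,\qquad \Theta=\sum_{i\in N}\phi(\Delta_i)g_i^2. \tag{1}
$$
If $\lambda$ minimizes $\Theta$, then every component of $U_N(x)d_N$ is at most $-\Theta$ [10, Lemma 4.1]. The algorithm of [10] is as follows.

---
**GRJ with Armijo line search**

**Step 0.** Choose $x\in S$, a constant $\beta\in\,]0,1[$ and a weight $\phi$.

**Step 1.** Choose a nondegenerate basis $B$.

**Step 2.** Minimize $\Theta$ over $\lambda\in\Lambda$ and compute $d_N$ by (1). Stop if $\Theta=0$.

**Step 3.** Take the largest $t\in\{1,\frac12,\frac14,\dots\}$ for which $x^+=(\psi(x_N+td_N),\,x_N+td_N)$ belongs to $S$ and
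$$
F(x^+)<F(x)+\beta t\,U_N(x)d_N. \tag{2}
$$

**Step 4.** Replace $x$ by $x^+$. Return to Step 1 if $B$ has become degenerate, and to Step 2 otherwise.

---

Our main result is the following.

**Theorem 2.1** *Let $\beta\in\,]0,1[$ and $r\ge1$. Let $\phi$ be a weight that is $C^1$ on $[0,+\infty[$ and satisfies*
$$
\int_0^1\frac{ds}{\sqrt{\phi(s)}}=+\infty. \tag{3}
$$
*Then there is an instance of (MOP) with the following properties.*

*(i) The $r$ criteria are convex quadratic, and there is one linear equality constraint. There are $11$ nonbasic variables if $r=1$, and $12$ if $r\ge2$.*

*(ii) There is only one basis, and it is nondegenerate at every point of $S$.*

*(iii) For every $x^0$ in a nonempty relatively open subset of $S$, the GRJ sequence is infinite and does not converge.*

**Remark 2.1** A weight of class $C^2$ on $\mathbb R$ has a minimum at $0$, so $\phi(s)=O(s^2)$ and (3) holds. Condition (3) also holds for $\phi_p(s)=|s|^p/p$ when $p\ge2$. Under the hypotheses of the theorem, the right derivative $\phi'(0)$ must vanish, since otherwise the integral would be finite. Property (ii) implies both the nondegeneracy assumption and the basis property $(\mathcal H)$ of [10, Theorem 5.1].

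**Remark 2.2** Step 3 is the line search analysed in [10]. The experiments in that paper backtrack from the largest step allowed by the nonbasic bounds instead. Theorem 2.1 makes no claim about that variant.

## 3 The quadratic program

Throughout Sections 3 and 4, $\phi$ and $\beta$ are as in Theorem 2.1. The bounds of the program come from the next lemma.

**Lemma 3.1** *There exist $s_1,s_2>0$ such that*
$$
\phi(s_2)=2\phi(s_1)\quad\text{and}\quad \ell_1>\ell_2>0,\qquad\text{where } \ell_i=\frac{\phi'(s_i)}{\phi(s_i)}.
$$

*Proof* For $0<v\le\phi(1)$, let $s(v)$ be the first point of $]0,1]$ at which $\phi$ equals $v$. The function $s(\cdot)$ is increasing. By Sard's theorem, almost every $v$ is a regular value of $\phi$ on $]0,1[$. At such a value $\phi'(s(v))>0$, and $s(\cdot)$ is locally the inverse of $\phi$. Hence, almost everywhere,
$$
\omega(v):=v\,s'(v)=\frac{\phi(s(v))}{\phi'(s(v))}>0,\qquad\text{and}\qquad \int_0^{\phi(1)}\omega(v)\,\frac{dv}{v}\le1 .
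$$
Suppose that $\omega(v)\ge\omega(2v)$ almost everywhere. Then the integrals of $\omega(v)/v$ over $[2^{-j-1}\phi(1),2^{-j}\phi(1)]$ are positive and nondecreasing in $j$, so their sum is infinite. This is impossible. Thus $\omega(v)<\omega(2v)$ for some regular values $v$ and $2v$, and we take $s_1=s(v)$, $s_2=s(2v)$. $\Box$

For $\phi_p$ one may take $s_1=1$ and $s_2=2^{1/p}$.

Put $\beta'=2(1-\beta)\in\,]0,2[$. Fix $\kappa\in\,]\frac32,\frac53[$ such that, with $q=(\kappa-1)(2\kappa-1)>1$,
$$
(\kappa-\beta')\,q\,(2\kappa-1)^2<2(2\kappa-\beta'). \tag{4}
$$
This is possible because, at $\kappa=\frac32$, the inequality reads $6-4\beta'<6-2\beta'$. Put also
$$
\eta=1/\phi(s_1),\qquad K=\kappa\eta,\qquad \rho_1=3,\qquad \rho_2=1.
$$

Let $i$ range over $\{1,2\}$ and $\sigma$ over $\{+,-\}$, identified with $\{1,-1\}$. The eleven variables are
$$
u\in[0,1],\qquad y_\sigma\in[-s_1,s_2],\qquad v_{i\sigma},\,w_{i\sigma}\in[-s_1,s_1]. \tag{5}
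$$
For a small parameter $\varepsilon>0$, introduce the affine functions
$$
z_i=\frac1{4\varepsilon}\sum_\sigma(v_{i\sigma}+w_{i\sigma}),\qquad
e_{i\sigma}=\frac{v_{i\sigma}-w_{i\sigma}}2,\qquad
c_i=\varepsilon+\frac14\sum_\sigma\sigma(v_{i\sigma}+w_{i\sigma}),
$$
$$
D=z_1-2z_2,\qquad h_\sigma=y_\sigma-\sigma\varepsilon^8D+2\varepsilon^5\sum_i\rho_ie_{i\sigma}.
$$
Then $(u,h,z,e,c)$ is a system of affine coordinates on $\mathbb R^{11}$, since
$$
v_{i\sigma}=\varepsilon(z_i-\sigma)+\sigma c_i+e_{i\sigma},\qquad
w_{i\sigma}=\varepsilon(z_i-\sigma)+\sigma c_i-e_{i\sigma}. \tag{6}
$$
The program consists in minimizing, over the box (5), the function
$$
f=u+\frac K2\left(h_+^2+h_-^2+2\varepsilon^9h_+h_-\right)+\eta\Big(\sum_{i,\sigma}e_{i\sigma}^2+2\sum_ic_i^2\Big). \tag{7}
$$
For $\varepsilon<1$ this is a convex quadratic function. For small $\varepsilon$, its minimizers form the polygon on which $u,h,e,c$ vanish, which is parametrized by $z$.

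To put the program in the form (MOP), add a variable $x_B\in[-1,1]$ and the constraint $x_B=0$. This gives property (ii) of Theorem 2.1, and the reduced gradient is $\nabla f$.

If $r\ge2$, add one more variable $u'\in[-1,1]$ and take the conflicting criteria
$$
f_j=f+\left(j-\tfrac{r+1}2\right)u',\qquad j=1,\dots,r.
$$
Only the $u'$-component of $g$ depends on $\lambda$. When $|u'|<1$, this component vanishes at every minimizer of $\Theta$. So $u'$ never moves, and the other components of $d_N$ and the test (2) are the same as for $r=1$. It therefore suffices to study GRJ for the function (7) on the box (5).

**Remark 3.1** The idea of the construction is as follows. The decrease of $u$ allows the line search to accept steps that are too long for $h$. Hence $h$ changes sign at every iteration, with an amplitude of order $\sqrt{\phi(u)}$. Since (1) uses different weights for upward and downward moves, the oscillation of $h_\sigma$ pulls $z$ towards $(\sigma,\sigma)$. In turn, the sign of $D$ decides which of $h_+$ and $h_-$ dominates. This feedback never lets $z$ rest, and by (3) the total motion is infinite.

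Drift along a set of minimizers, caused by oscillations, is known for gradient descent at the edge of stability [3]. Here the drift is of first order in the amplitude. The combination of a fast positive feedback ($z_1$) and a slow negative one ($z_2$) is the classical design of a relaxation oscillator [11].

## 4 GRJ iterates on the quadratic program

### 4.1 One iteration

We shall follow the quantities
$$
\alpha=\sqrt{\phi(u)},\qquad H=h_++h_-,\qquad \pi_\sigma=\frac{h_\sigma}H,\qquad \mu=\pi_+-\pi_-,\qquad E=\frac{K(h_+^2+h_-^2)}{\alpha^2}.
$$
Define the constants
$$
E_*=\frac{\beta'}{2\kappa(2\kappa-\beta')},\qquad
\underline E=\frac{(\kappa-1)^2}2E_*,\qquad
\overline E=q(2\kappa-1)^2E_*,\qquad
C_0=1+12\sqrt{2K\overline E}.
$$

**Definition 4.1** A point is *admissible* if, for all $i$ and $\sigma$,
$$
0<u\le\varepsilon^{20},\qquad h_+h_->0,\qquad \underline E/8\le E\le\overline E,\qquad |z_i|\le3,\qquad \eta|e_{i\sigma}|,\ \eta|c_i|\le C_0\varepsilon^5\alpha .
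$$

The symbols $O$, $o$ and $\asymp$ refer to $\varepsilon\to0$, with $\phi,\beta,s_1,s_2,\kappa$ fixed. They are uniform over admissible points and over the iteration index. All the statements below hold once $\varepsilon$ is small enough.

At an admissible point we have $0<\pi_\sigma<1$ and $|H|\asymp\alpha$. Moreover $\alpha\le\varepsilon^{10}$, because $\phi'(0)=0$. We put
$$
(\kappa',\ell)=\begin{cases}(\kappa,\ \ell_1)&\text{if }H>0,\\(2\kappa,\ -\ell_2)&\text{if }H<0,\end{cases}
\qquad g_\sigma=K(h_\sigma+\varepsilon^9h_{-\sigma}),\qquad p_{i\sigma}=\varepsilon^5\rho_ig_\sigma+\eta e_{i\sigma}.
$$

**Lemma 4.1** *Let $x$ be admissible, let $d$ be the direction (1), and let $t\in\{1,\frac12\}$ satisfy $t\kappa'\ge\kappa$. Put $\vartheta=t\kappa'/(t\kappa'-1)$. Then $x^+=x+td$ is feasible, and the following hold.*

*(i) $0<u^+<u$, $\ \alpha^+=(1+o(1))\alpha$, and $\int_{u^+}^u ds/\sqrt{\phi(s)}\le2\alpha$.*

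*(ii) For all $i$ and $\sigma$,*
$$
\eta e_{i\sigma}^+=(1-t)\eta e_{i\sigma}-t\varepsilon^5\rho_ig_\sigma+O(\varepsilon^6\alpha),\qquad c_i^+=(1-t)c_i+O(\varepsilon^6\alpha), \tag{8}
$$
$$
z_i^+=z_i+\frac{t\phi'(s_1)}2\sum_\sigma(\sigma-z_i)\,|p_{i\sigma}|+O(|c_i|)+o(\varepsilon^5\alpha). \tag{9}
$$

*(iii) Both components of $h^+$ have the sign of $-H$. Moreover $E^+=(t\kappa'-1)^2E+o(1)$, and*
$$
\pi_\sigma^+=\pi_\sigma\left(1+2\vartheta\ell\,\sigma\varepsilon^8D\,\pi_{-\sigma}+o(\varepsilon^8)\right)+(\vartheta+o(1))\,\varepsilon^9. \tag{10}
$$

*(iv) The test (2) is equivalent to an inequality of the form $\kappa'(t\kappa'-\beta')E+o(1)<\beta'$.*

*Proof* (i) Since $\partial f/\partial u=1$, we have $u^+=u-t\phi(u)$. On $[0,\varepsilon^{20}]$ we have $\phi'=o(1)$. Hence $u^+>0$, and $\phi=(1+o(1))\phi(u)$ on $[u^+,u]$. This proves (i). The other ten variables and their increments are $o(1)$, so $x^+$ is feasible.

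(ii) Differentiating (7) gives $\partial f/\partial y_\sigma=g_\sigma$ and
$$
\frac{\partial f}{\partial v_{i\sigma}}=p_{i\sigma}+\sigma\eta c_i+j_i,\qquad
\frac{\partial f}{\partial w_{i\sigma}}=-p_{i\sigma}+\sigma\eta c_i+j_i. \tag{11}
$$
The term $j_i$ comes from the dependence of $h$ on $D$. It does not depend on $\sigma$, and $j_i=O(\varepsilon^7\alpha)$.

Let $\zeta$ be one of $v_{i\sigma},w_{i\sigma}$, and let $g_\zeta=O(\varepsilon^5\alpha)$ be the corresponding derivative. By (6), $\zeta=\varepsilon(z_i-\sigma)+o(\varepsilon)$. So (1) yields
$$
d_\zeta=-\phi(s_1+\zeta\operatorname{sign}g_\zeta)\,g_\zeta
=-\frac{g_\zeta}\eta-\varepsilon\phi'(s_1)(z_i-\sigma)|g_\zeta|+o(\varepsilon^6\alpha). \tag{12}
$$
In particular $d_\zeta=-g_\zeta/\eta+O(\varepsilon^6\alpha)$, which together with (11) gives (8).

For fixed $i$, the four derivatives (11) add up to $4j_i=o(\varepsilon^6\alpha)$. Each of them has absolute value $|p_{i\sigma}|+O(|c_i|)+O(\varepsilon^7\alpha)$. Summing (12) over these four variables and multiplying by $t/(4\varepsilon)$ gives (9).

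(iii) The derivative $g_\sigma$ has the sign of $H$, and $y_\sigma=\sigma\varepsilon^8D+O(\varepsilon^{10})$. The weight of $y_\sigma$ is $\phi(s_1+y_\sigma)$ if $H>0$ and $\phi(s_2-y_\sigma)$ if $H<0$. In both cases, $K$ times this weight equals $\kappa'(1+\ell\sigma\varepsilon^8D+o(\varepsilon^8))$. The increments of $v$ and $w$ change $h_\sigma$ by $O(\varepsilon^{10}\alpha)$. Thus
$$
h_\sigma^+=h_\sigma-t\kappa'\left(1+\ell\sigma\varepsilon^8D+o(\varepsilon^8)\right)(h_\sigma+\varepsilon^9h_{-\sigma})+O(\varepsilon^{10}\alpha).
$$
Using $h_{-\sigma}=H-h_\sigma$ and $\alpha\asymp|H|$, we rewrite this as
$$
h_\sigma^+=(1-t\kappa')H\left[\pi_\sigma\left(1+\vartheta\ell\sigma\varepsilon^8D+o(\varepsilon^8)\right)+(\vartheta+o(1))\varepsilon^9\right].
$$
The bracket is positive and equals $\pi_\sigma+o(1)$. This gives the signs and, with (i), the formula for $E^+$. The two brackets add up to $1+\vartheta\ell\mu\varepsilon^8D+o(\varepsilon^8)$. Dividing by this sum and using $\sigma-\mu=2\sigma\pi_{-\sigma}$ gives (10).

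(iv) Since $f$ is quadratic, (2) is equivalent to $t\,d^T\nabla^2f\,d<-\beta'\,\nabla f\cdot d$. The estimates above give
$$
-\nabla f\cdot d=\alpha^2\left(1+\kappa'E+o(1)\right),\qquad d^T\nabla^2f\,d=\alpha^2\left(\kappa'^2E+o(1)\right),
$$
and the assertion follows. $\Box$

### 4.2 Two consecutive iterations

Let $\Omega$ be the set of points that satisfy, for all $i$ and $\sigma$,
$$
0<u<\varepsilon^{20},\qquad h_\sigma>0,\qquad \pi_-<\tfrac1{10},\qquad \underline E<E<\overline E,
$$
$$
|z_i|<2,\qquad D>\tfrac1{10},\qquad |e_{i\sigma}|,\ |c_i|<\varepsilon^6\alpha.
$$
This set is open, and it is nonempty because $(u,h,z,e,c)$ are coordinates. Its points are admissible and interior to the box. Let $(x^k)$ be the GRJ sequence issued from $x^0\in\Omega$, and let $t_k$ be its steplengths. An index $k$ on any other quantity denotes its value at $x^k$.

**Proposition 4.1** *The sequence $(x^k)$ is infinite and all its points are admissible. For every even $k$, we have $t_k=1$, $t_{k+1}\in\{1,\frac12\}$ and*
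$$
\pi_\sigma^{k+2}\ge\pi_\sigma^k\left(1+\chi_k\,\sigma\varepsilon^8D_k\,\pi_{-\sigma}^k+o(\varepsilon^8)\right)+\varepsilon^9, \tag{13}
$$
$$
z_i^{k+2}=z_i^k+T_k\left(\rho_i(\mu_k-z_i^k)+o(1)\right), \tag{14}
$$
*where $\chi_k\ge\chi:=2(\ell_1-\ell_2)>0$ and $T_k\asymp\varepsilon^5\alpha_k$. Moreover $\sum_{k\text{ even}}T_k=+\infty$.*

*Proof* We argue by induction on the even integer $k$. The hypothesis is that $x^0,\dots,x^k$ are admissible, that the earlier steplengths are as stated, and that
$$
H_k>0,\qquad \underline E\le E_k\le\overline E,\qquad |z_i^k|\le2. \tag{15}
$$
It holds for $k=0$. The algorithm does not stop at an admissible point, because there $\Theta\ge\phi(u)>0$.

*(a) The variables $e$ and $c$.* Define
$$
\xi_0=0,\qquad \xi_{l+1}=(1-t_l)\xi_l-t_lKH_l,\qquad X_{i\sigma}^l=\eta e_{i\sigma}^l-\varepsilon^5\rho_i\pi_\sigma^l\xi_l .
$$
Suppose that Lemma 4.1 applies to all the steps preceding some index $L$. For $l<L$ we then have $1-t_l\le\frac12$ and $\alpha_{l+1}\ge\frac34\alpha_l$. Hence, for any real sequence $(R_l)$ and any $\delta>0$, an immediate induction shows that
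$$
|R_0|\le\delta\alpha_0\ \text{ and }\ |R_{l+1}|\le\tfrac12|R_l|+\delta\alpha_l\ \ (l<L)\quad\Longrightarrow\quad |R_l|\le4\delta\alpha_l\ \ (l\le L). \tag{16}
$$
Since $K|H_l|\le\sqrt{2K\overline E}\,\alpha_l$, this gives $|\xi_l|\le4\sqrt{2K\overline E}\,\alpha_l$.

By (10), $\pi_\sigma^{l+1}-\pi_\sigma^l=O(\varepsilon^8)$. Also $g_\sigma=K\pi_\sigma H+O(\varepsilon^9\alpha)$. It then follows from (8) that
$$
X_{i\sigma}^{l+1}=(1-t_l)X_{i\sigma}^l+O(\varepsilon^6\alpha_l).
$$
Applying (16) to $X_{i\sigma}$ and to $c_i$, we obtain
$$
X_{i\sigma}^l=O(\varepsilon^6\alpha_l),\qquad c_i^l=O(\varepsilon^6\alpha_l)\qquad(l\le L), \tag{17}
$$
with constants independent of $L$. By the choice of $C_0$, the point $x^L$ therefore satisfies the bounds on $e$ and $c$ in Definition 4.1.

*(b) The steplengths.* By (4) and (15),
$$
\kappa(\kappa-\beta')E_k\le\max\{0,\ \kappa(\kappa-\beta')\overline E\}<\beta'. \tag{18}
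$$
So $t_k=1$ by Lemma 4.1(iv). Hence $H_{k+1}<0$, $z^{k+1}=z^k+o(1)$ and $E_{k+1}=(\kappa-1)^2E_k+o(1)$. Since $\frac14<(\kappa-1)^2<\frac12$, these facts and (a) show that $x^{k+1}$ is admissible.

At $x^{k+1}$ we have $\kappa'=2\kappa$. The step $\frac12$ passes the test by (18), because
$$
2\kappa(\kappa-\beta')E_{k+1}=2(\kappa-1)^2\,\kappa(\kappa-\beta')E_k+o(1).
$$
For the step $1$, the test reads $E_{k+1}+o(1)<E_*$. There are thus two cases.

- If $t_{k+1}=1$, then $E_{k+2}=q^2E_k+o(1)$ and $E_{k+2}\le(2\kappa-1)^2E_*+o(1)$.
- If $t_{k+1}=\frac12$, then $E_{k+2}=(\kappa-1)^4E_k+o(1)$ and $E_{k+2}\ge(\kappa-1)^2E_*+o(1)$.

Since $q>1$ and $\kappa<2$, we get $\underline E\le E_{k+2}\le\overline E$ in both cases. Also $H_{k+2}>0$ and $z^{k+2}=z^k+o(1)$. By (a), $x^{k+2}$ is admissible.

*(c) The recursions.* Let $\vartheta_k$ and $\vartheta_{k+1}$ be the values of $\vartheta$ in the two steps. They satisfy $1<\vartheta_{k+1}\le\vartheta_k=\kappa/(\kappa-1)$. Applying (10) twice gives (13), with
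$$
\chi_k=2(\vartheta_k\ell_1-\vartheta_{k+1}\ell_2)\ge2(\ell_1-\ell_2).
$$

By (17), $p_{i\sigma}^l=\varepsilon^5\rho_i\pi_\sigma^l(KH_l+\xi_l)+O(\varepsilon^6\alpha_l)$. For $l=k$ and $l=k+1$, relation (9) becomes
$$
z_i^{l+1}=z_i^l+\tau_l\,\rho_i(\mu_l-z_i^l)+o(\varepsilon^5\alpha_l),\qquad
\tau_l=\tfrac12t_l\,\phi'(s_1)\,\varepsilon^5\,|KH_l+\xi_l|.
$$
Here $\tau_l=O(\varepsilon^5\alpha_l)$. Since $t_k=1$, we have $\xi_{k+1}=-KH_k<0$. As $H_{k+1}<0$ too, it follows that $|KH_{k+1}+\xi_{k+1}|\ge KH_k$. Therefore
$$
T_k:=\tau_k+\tau_{k+1}\asymp\varepsilon^5\alpha_k.
$$
Both $\mu$ and $z$ change by $o(1)$ in one step, so (14) follows. Since $|\mu_k|\le1$, (14) gives
$$
|z_i^{k+2}|\le2(1-\rho_iT_k)+T_k(\rho_i+o(1))\le2.
$$
This completes the induction.

*(d) Divergence of the series.* We have $u_{l+1}\le u_l-\frac12\phi(u_l)$ for all $l$, so $u_l\to0$. Lemma 4.1(i) and (3) then give $\sum_l\alpha_l=+\infty$. Since $\alpha_{k+1}\asymp\alpha_k$, the series of the $T_k$ diverges as well. $\Box$

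The next lemma shows that the sign of $D$ selects the dominant component of $h$.

**Lemma 4.2** *If $k$ is even and $\sigma D_k\ge\frac1{40}$, then $\sigma\mu_k\ge\frac45$.*

*Proof* Since $\sigma\mu=1-2\pi_{-\sigma}$, we must show that $\pi_{-\sigma}^k\le\frac1{10}$. Consider a run of consecutive even indices $l$ with $\sigma D_l\ge\frac1{50}$. By (13),
$$
\pi_{-\sigma}^l\ge\tfrac1{20}\quad\Longrightarrow\quad
\pi_\sigma^{l+2}\ge\Big(1+\frac{\chi\varepsilon^8}{2000}\Big)\pi_\sigma^l+\varepsilon^9 .
$$
In all cases $\pi_\sigma^{l+2}-\pi_\sigma^l=O(\varepsilon^8)$. So the inequality $\pi_{-\sigma}\le\frac1{10}$, once satisfied, persists along the run. Furthermore, since $\pi_\sigma<1$, it is satisfied after at most $k_0$ iterations of the run, for some even $k_0=O(\varepsilon^{-8}\log(1/\varepsilon))$.

By (14), $D$ varies by $O(k_0\varepsilon^{15})=o(1)$ over $k_0$ iterations. If $k\ge k_0$, the even indices from $k-k_0$ to $k$ thus form such a run, and the result follows. If $k<k_0$, then $\sigma=+$ because $D_0>\frac1{10}$. In that case the run starts at $0$, where $\pi_-<\frac1{10}$. $\Box$

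### 4.3 Proof of Theorem 2.1

Assertions (i) and (ii) were established in Section 3. It remains to show that $(z^k)$ does not converge when $x^0\in\Omega$.

Put $Y=3z_2-z_1$, so that $z_1=2Y+3D$ and $z_2=Y+D$. For even $k$, (14) becomes
$$
Y_{k+2}=Y_k+T_k\,(3Y_k+6D_k+\delta_k),\qquad
D_{k+2}=D_k+T_k\,(\mu_k-4Y_k-7D_k+\delta_k'), \tag{19}
$$
where $\delta_k,\delta_k'=o(1)$. We now fix $\varepsilon$ so small that all the preceding results hold, and that $|\delta_k|$, $|\delta_k'|$, $|Y_{k+2}-Y_k|$ and $|D_{k+2}-D_k|$ never exceed $10^{-3}$.

We first show that the even iterates never enter the rectangle
$$
\mathcal R=\left\{(Y,D):\ |Y|<\tfrac1{10},\ |D|<\tfrac1{30}\right\}.
$$
The starting point is outside $\mathcal R$. Suppose that $(Y_k,D_k)\notin\mathcal R$ and $(Y_{k+2},D_{k+2})\in\mathcal R$. Then $|Y_k|\le0.101$ and $|D_k|\le0.035$, and one of the following cases occurs.

- If $\sigma Y_k\ge\frac1{10}$ for some $\sigma$, then $\sigma(3Y_k+6D_k+\delta_k)\ge0.3-0.21-0.001>0$. Hence $\sigma Y_{k+2}>\frac1{10}$.
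- If $\sigma D_k\ge\frac1{30}$ for some $\sigma$, then Lemma 4.2 gives $\sigma(\mu_k-4Y_k-7D_k+\delta_k')\ge0.8-0.404-0.245-0.001>0$. Hence $\sigma D_{k+2}>\frac1{30}$.

Both cases contradict $(Y_{k+2},D_{k+2})\in\mathcal R$.

Suppose now that $(Y_k,D_k)$ converges to a point $(Y_*,D_*)$. This point lies outside the open set $\mathcal R$. Since $\sum T_k=+\infty$, the first relation in (19) forces $|Y_*+2D_*|\le10^{-3}$. If $|D_*|<\frac1{30}$, this would give $|Y_*|<\frac1{10}$, and the limit would belong to $\mathcal R$. Therefore $\sigma D_*\ge\frac1{30}$ for some $\sigma$.

By Lemma 4.2, $\sigma\mu_k\ge\frac45$ for all large even $k$. Since $-4Y-7D=D-4(Y+2D)$, the second relation in (19) then gives
$$
\sigma(D_{k+2}-D_k)\ge\tfrac12T_k
$$
for all large even $k$. Thus $\sigma D_k\to+\infty$, which is a contradiction. $\Box$

**Remark 4.1** Along these sequences, $f(x^k)=u_k+O(\alpha_k^2)\to0$ and $\|x^{k+1}-x^k\|\to0$. The accumulation points therefore form a connected set of minimizers that is not a single point.

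**Remark 4.2** The constraint $x_B=0$ may be replaced by $x_B=f$, with bounds on $x_B$ wide enough never to be reached, and $f$ may then be replaced by $x_B$ in the criteria. Started with $x_B$ as its basic variable, GRJ produces the same nonbasic iterates. So the failure also occurs with linear criteria and one quadratic equality constraint.

## 5 Convergence analysis for integrable weights

We finally show that condition (3) is sharp among monotone weights. Let $(x^k)$ be an infinite GRJ sequence for a general (MOP), with bases $B_k$. Since $S$ is compact, $F(x^k)$ decreases to a limit $F^*=(f_1^*,\dots,f_r^*)$. We assume that, for some $M\ge1$ and all $k$,
$$
(\mathcal U)\qquad |\det A_{B_k}(x^k)|\ge\frac1M,\qquad \|x^{k+1}-x^k\|\le M\,\|x_{N_k}^{k+1}-x_{N_k}^k\|,
$$
$$
(\mathcal C)\qquad f_j(x^k)-f_j^*\le M\left(f_l(x^k)-f_l^*\right)\qquad(j,l=1,\dots,r).
$$
Hypothesis $(\mathcal U)$ is automatic when $G$ is affine, and $(\mathcal C)$ is automatic when $r=1$. Both hold in the examples of Theorem 2.1, for every $r$.

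**Theorem 5.1** *Let $F$ and $G$ be real analytic near $[a,b]$. Let $\phi$ be a weight such that $\phi(s)$ and $s^2/\phi(s)$ are nondecreasing for small $s>0$, and $\int_0^1ds/\sqrt{\phi(s)}<+\infty$. Under $(\mathcal U)$ and $(\mathcal C)$, we have $\sum_k\|x^{k+1}-x^k\|<+\infty$. In particular, $(x^k)$ converges.*

*Proof* We follow the finite-length argument of Łojasiewicz and Kurdyka [12], in the discrete form of [2]. It requires a gradient inequality that takes the bounds into account. We may assume that $F^*=0$. For an index set $B$ of size $m$, consider the compact set
$$
X_B=\left\{(x,\lambda)\in S\times\Lambda:\ |\det A_B(x)|\ge\tfrac1M,\ \ 0\le f_j(x)\le Mf_l(x)\ \ (\forall j,l)\right\}.
$$

**Lemma 5.1** *There exist $\gamma,v_0\in\,]0,1[$ with the following property. If $(x,\lambda)\in X_B$ and $v=f_1(x)\in\,]0,v_0[$, then, in the notation (1), some $i\in N$ satisfies*
$$
|g_i|\,\min\{\Delta_i,\,v^\gamma\}\ge\frac v{4nM}. \tag{20}
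$$

*Proof* We use three standard facts about globally subanalytic sets and maps [7].

- This class contains the semialgebraic sets and the restrictions of analytic maps to compact boxes, and it is stable under first-order definitions. Its subsets of $\mathbb R$ are finite unions of points and intervals.
- Every globally subanalytic family of nonempty sets has a globally subanalytic selection.
- A bounded globally subanalytic function of $v>0$ is, for small $v$, a convergent power series in $v^{1/\nu}$ for some integer $\nu\ge1$.

If $f_1$ does not take arbitrarily small positive values on $X_B$, there is nothing to prove. Otherwise it takes all small positive values. With the convention $\max\emptyset=0$, put
$$
\Gamma(x,\lambda)=\max\Big\{|g_i|:\ i\in N,\ \Delta_i|g_i|\ge\frac{f_1(x)}{4nM}\Big\}.
$$
Let $\Gamma_*(v)$ be the infimum of $\Gamma$ on $X_B\cap\{f_1=v\}$. Select subanalytically a point of this set at which $\Gamma\le\Gamma_*(v)+v$. After a substitution $v=\tau^\nu$, we obtain an arc $(x(\tau),\lambda(\tau))$ in $X_B$ that is analytic at $\tau=0$ and satisfies $f_1(x(\tau))=\tau^\nu$.

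Each $f_j(x(\tau))$ is analytic and lies between $\tau^\nu/M$ and $M\tau^\nu$. Since $G(x(\tau))=0$, we have, for small $\tau>0$,
$$
\sum_{i\in N}g_i\,x_i'(\tau)=\sum_j\lambda_j(\tau)\frac d{d\tau}f_j(x(\tau))\ge\frac{\nu\tau^{\nu-1}}{2M}.
$$
By analyticity, one fixed index $i$ satisfies $g_ix_i'\ge\nu\tau^{\nu-1}/(2nM)$ for all small $\tau>0$. Let $\nu_i\ge1$ be the order of vanishing of $x_i(\tau)-x_i(0)$. Since $g$ is bounded on $X_B$, we have $\nu_i\le\nu$.

The numbers $g_i$, $x_i'$ and $x_i(\tau)-x_i(0)$ have the same sign, and $x_i(0)\in[a_i,b_i]$. Therefore
$$
\Delta_i|g_i|\ge|x_i(\tau)-x_i(0)|\,|g_i|=(1+o(1))\,\frac\tau{\nu_i}\,g_ix_i'\ge\frac{\tau^\nu}{4nM}\qquad(\tau\to0).
$$
As $x_i'$ is bounded, it follows that $\Gamma\ge|g_i|\ge c\,\tau^{\nu-1}$ along the arc, for some $c>0$. Hence, for small $v$,
$$
\Gamma_*(v)\ge c\,v^{1-1/\nu}-v\ge v^{1-\gamma},\qquad\gamma=\frac1{2\nu}.
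$$
By the definition of $\Gamma$, this implies (20). There are finitely many sets $B$, and (20) remains true when $\gamma$ decreases. So $\gamma$ and $v_0$ can be chosen independently of $B$. $\Box$

We return to the proof of Theorem 5.1. Put $v_k=f_1(x^k)$, which decreases strictly to $0$. Let $\Theta_k$ be the optimal value in Step 2, and define
$$
\Psi(v)=\int_0^{v^\gamma}\frac{ds}{\sqrt{\phi(s)}},\qquad\text{so that}\qquad \Psi'(v)=\frac{\gamma\,v^{\gamma-1}}{\sqrt{\phi(v^\gamma)}}.
$$
The function $\Psi$ is finite and nonnegative, and it is concave near $0$.

For large $k$, Lemma 5.1 applies at $x^k$ and provides an index $i$. We claim that
$$
\sqrt{\phi(\Delta_i)}\ge\frac{\sqrt{\phi(v_k^\gamma)}}{v_k^\gamma}\,\min\{\Delta_i,v_k^\gamma\}.
$$
If $\Delta_i\le v_k^\gamma$, this follows from the monotonicity of $s^2/\phi(s)$. Otherwise it holds because $\phi$ is nondecreasing near $0$ and bounded away from zero on compact subsets of $]0,+\infty[$. Together with (20), the claim gives
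$$
\sqrt{\Theta_k}\ge\sqrt{\phi(\Delta_i)}\,|g_i|\ge\frac{\gamma}{4nM\,\Psi'(v_k)}.
$$

Let $\Phi$ be the maximum of $\phi$ on $[0,\max_i(b_i-a_i)]$. By (1), $\|d_{N_k}^k\|^2\le\Phi\Theta_k$. By (2), $v_k-v_{k+1}\ge\beta t_k\Theta_k$. Using $(\mathcal U)$ and the concavity of $\Psi$, we obtain, for large $k$,
$$
\|x^{k+1}-x^k\|\le Mt_k\sqrt{\Phi\Theta_k}\le\frac{M\sqrt\Phi}{\beta}\,\frac{v_k-v_{k+1}}{\sqrt{\Theta_k}}\le\frac{4nM^2\sqrt\Phi}{\beta\gamma}\left(\Psi(v_k)-\Psi(v_{k+1})\right).
$$
The right-hand side is summable. $\Box$

The two theorems give an exact criterion.

**Corollary 5.1** *Let $\beta\in\,]0,1[$. Let $\phi$ be a weight that is $C^1$ on $[0,+\infty[$, and assume that $\phi(s)$ and $\phi(s)/s^2$ are monotone for small $s>0$. The following assertions are equivalent.*

*(i) $\int_0^1ds/\sqrt{\phi(s)}<+\infty$.*

*(ii) On every analytic (MOP), every infinite GRJ sequence that satisfies $(\mathcal U)$ and $(\mathcal C)$ converges.*

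*(iii) On every problem with one convex quadratic criterion and affine constraints, every infinite GRJ sequence converges.*

*For $\phi=\phi_p$ with $p\ge1$, these assertions hold if and only if $p<2$.*

*Proof* Under (i), $\phi(s)/s^2$ is unbounded near $0$. Being monotone, it is nonincreasing there, so Theorem 5.1 gives (ii). Assertion (iii) is a particular case of (ii), and it implies (i) by Theorem 2.1. $\Box$

**Remark 5.1** For $r\ge2$, Theorem 5.1 does not cover sequences along which the criteria approach their limits at different orders.
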